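# Learning to optimize globally under square-sum convergence: a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned optimizer can be made convergent by writing it as gradient descent plus a square-summable enhancement term. This guarantees vanishing gradients, but says nothing about the quality of the solution. We ask whether such an algorithm can always reach the global minimum when no barrier is in the way, that is, when the objective is coercive and has connected sublevel sets. The answer depends on the Hölder smoothness $s$ and the dimension $d$. If $s>d$, one deterministic first-order rule succeeds on every objective. If $s=d$, every distribution of objectives admits a rule that succeeds almost surely. If $s<d$, there is a distribution on which every square-sum convergent first-order rule fails almost surely, and accuracy $\epsilon$ costs enhancement energy $\epsilon^{1-d/s+o(1)}$ in the worst case.

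## I. Introduction

Learning to optimize (L2O) uses example problems to train iterative methods for computing

$$\min\nolimits_{x\in\mathbb R^d} f(x).$$

Update rules trained without restrictions, as in [1], need not converge. Martin and Furieri [2] showed that the trajectories with square-summable steps and gradients are exactly those of gradient descent perturbed by an $\ell_2$ enhancement term. A counterpart for linear convergence appears in [3]. One purpose suggested in [2] for the enhancement is to leave poor local minima and saddle points. How far this purpose can be met is not addressed in [2], [3].

Existing escape guarantees cover strict saddles [4], [5] and saddles detected by third derivatives [6]. They do not cover plateaus, or flat valleys with a distant exit. Annealing [7] reaches global minima, but its perturbations are not square-summable. The optimal-control approach of [8] first computes a value function from the whole objective.

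A separate literature proves that overparametrized models have no spurious valleys, or have connected sublevel sets [9], [10]; see also [11]. On such landscapes the optimum can be approached with arbitrarily little climbing, so finite energy might seem sufficient. An algorithm, however, has to discover the route, and it spends energy while searching.

*Contributions:* We determine when square-sum convergence is compatible with global optimality on coercive objectives with connected sublevel sets. The threshold regularity is $C^{d-1,1}$. At or above it, arbitrarily little enhancement energy suffices. Below it, no finite energy suffices, even if the distribution of objectives is known, and we find the exact exponent relating energy to accuracy. In particular, the class of objectives considered in [2] is on the positive side for $d=2$ and on the negative side for every $d\ge3$.

The threshold is that of the Morse–Sard theorem [12], and the proofs borrow from that subject. The upper bound turns Yomdin's covering of near-critical sets [13] into an online search. The lower bound uses fractal arcs of critical points, following Whitney [14] and Norton [15], together with the regularized distance of [16] and a transversality argument in the manner of [17]. The path cost $\int|\nabla f|$ is known from singularly perturbed gradient flows [18].

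*Notation:* Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and $B(x,r)$ is a closed ball. The *energy* of a sequence is $\|\mathbf v\|^2=\sum_t|v_t|^2$. The set $\mathcal S_\beta$ contains the functions that are bounded below and have $\beta$-Lipschitz gradient. For $s\ge2$, we write $s=k+\alpha$ with $k\in\mathbb N$ and $0<\alpha\le1$, and set $\mathcal H^s=C^{k,\alpha}_{\rm loc}(\mathbb R^d)$. Thus $\mathcal S_\beta\subset\mathcal H^2$ and $C^d\subset\mathcal H^d$. Paths are rectifiable, integrals over them are in arclength, and $A_f(\gamma)=\int_\gamma|\nabla f|$.

## II. Problem Formulation

We consider iterations $x_{t+1}=x_t+u_t$ on objectives $f\in\mathcal S_\beta$. When data are random, $f\sim\mathcal F$ and $x_0\sim\mathcal X_0$ are independent, and $\mathcal F$ is a Borel probability measure on $C^1(\mathbb R^d)$.

**Definition 1.** An update rule is *first-order* if $u_t$ is a Borel function of $(x_{t:0},f(x_{t:0}),\nabla f(x_{t:0}))$ and possibly of an independent random seed. It is *admissible* if, in addition, for every $f\in\mathcal S_\beta$ and every $x_0$, almost surely

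$$\|\mathbf u\|^2+\|\nabla f(\mathbf x)\|^2<\infty. \tag{1}$$

Condition (1) is the square-sum convergence of [2]. Fix $0<\eta<\beta^{-1}$ and define the enhancement $\mathbf v$ by $u_t=-\eta\nabla f(x_t)+v_t$. After replacing $f$ by $\eta f$, we may assume that $\eta=1$ and $\beta\le1$. The descent lemma then gives

$$f(x_t+\theta u_t)\le f(x_t)+\tfrac\theta2\left(|v_t|^2-|\nabla f(x_t)|^2\right),\qquad \theta\in[0,1]. \tag{2}$$

Summing (2) recovers the fact from [2] that (1) is equivalent to $\mathbf v\in\ell_2$. It also shows that $f(x_t)$ then converges.

**Definition 2.** An objective is *barrier-free* if it is coercive and all its sublevel sets $\{f\le c\}$ are connected. A run on a coercive objective *bottoms out* if $f(x_t)$ has a limit $f_\infty$ and, for every limit point $\hat x$, the function $f$ is constant on the component of $\{f\le f_\infty\}$ containing $\hat x$.

On a barrier-free objective, bottoming out means $f(x_t)\to\min f$. On a real-analytic objective, it implies that every limit point is a local minimizer, because the sublevel sets are locally connected. Our question is the following.

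*Given a distribution of barrier-free objectives, is there an admissible rule with $f(x_t)\to\min f$ almost surely?*

**Remark 1 (Access to the objective).** A rule that knows all of $f$ can jump to a minimizer. Definition 1 restricts the rule to the features used by the optimizers trained in [2]. Every query is an iterate, so all exploration counts in (1).

## III. Main Results

We first construct a search procedure whose energy tends to zero as its resolution is refined, provided $s\ge d$. We then show that for $s<d$ every search is too expensive. All proofs are in the Appendix.

### A. Reaching the bottom with finite energy

The algorithm works in *stages*. A stage has a degree $q\ge1$ and parameters $r,\delta\in(0,1]$, and we set $h=r\delta$. It grows trees of nearly critical points, called *nodes*, using two operations.

*Probing.* Fix a finite set $\Xi\subset B(0,1)$ on which interpolation by polynomials of degree at most $q$ is uniquely solvable. On creating a node $a$, the algorithm visits the points of $a+h\Xi$ and returns to $a$. Let $P_a$ interpolate the observed values of $f$, and put

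$$\rho_a(x,y)=\inf_{\gamma:\,x\to y}\int_\gamma\left(|\nabla P_a|+\delta\right).$$

A point $y$ is *visible* from $a$ if $\rho_a(a,y)<44h$.

*Moving.* To move to a visible point, the algorithm follows a polygonal path on which this integral is below $44h$. At each iteration it advances by arclength $(|\nabla f(x_t)|+h)/2$, or to the end of the path if that is nearer.

A stage proceeds as follows.

1. Take gradient steps ($v_t=0$), at least one, until $|\nabla f(x_t)|\le\delta$. Make this point the root of a new tree $T$, and let $m$ be its objective value.
2. At the current node $a$, execute the first case that applies.
   - (a) Some visible $y$ has $P_a(y)<m-2h$. Move to $y$ and go to step 1.
   - (b) Some visible $y$ has $P_a(y)<m+2h$, $|\nabla P_a(y)|<2\delta$ and $\rho_a(y,T)>2h$. Move to $y$, add it to $T$ as a child of $a$, and repeat step 2.
   - (c) The node $a$ has a parent. Move back along the path from the parent, and repeat step 2.
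   - (d) Stop.

The inequalities in (a) and (b) are strict. We may therefore select the first suitable path in a fixed enumeration of polygonal paths with rational increments. This makes a stage deterministic and first-order.

**Lemma 1.** *There is $C_0=C_0(d,q)$ with the following property. Start a stage at $\bar x$ on $f\in\mathcal S_\beta\cap C^q$. Suppose that $\{f\le f(\bar x)+3\}\subset B(0,R)$, that $\nabla^qf$ is $\alpha$-Hölder with constant $M$ on $B(0,R+50)$, and that*

$$C_0Mr^{q+\alpha-1}<\delta. \tag{3}$$

*Then the stage stops at a root $a^\star$ of value $m\le f(\bar x)$, and $f\ge m-3h$ on the component of $\{f\le m+h\}$ containing $a^\star$.*

To bound the cost of this certificate, define

$$\omega(x)=\begin{cases}\min\{1,\ \delta^{-1}\max_{B(x,51r)}|\nabla f|\}&\text{if }|\nabla f(x)|\le3\delta+r,\\0&\text{otherwise.}\end{cases}$$

**Lemma 2.** *Under the assumptions of Lemma 1, the enhancement energy of the stage is at most*

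$$C_1(r+\delta)\,\delta\,r^{-d}\int_{B(0,R+1)}(\omega(x)+r)\,dx, \tag{4}$$

*where $C_1=C_1(d,q)$.*

For $f\in\mathcal H^s$, condition (3) permits $\delta$ of order $r^{s-1}$, and (4) is then $O(r^{s-d})$. Hence finer searches are cheaper when $s>d$. When $s=d$, the decay comes from the integral instead.

**Theorem 1.** *Let $\varepsilon>0$. There are deterministic admissible rules, satisfying $\|\mathbf v\|^2\le\varepsilon$ for all $f\in\mathcal S_\beta$ and all $x_0$, with the following properties.*

1. *A single rule bottoms out from every $x_0$ on every coercive $f\in\mathcal S_\beta\cap\bigcup_{s>d}\mathcal H^s$.*
2. *For every $\mathcal X_0$ and every $\mathcal F$ concentrated on coercive functions in $\mathcal S_\beta\cap\mathcal H^d$, some rule bottoms out almost surely.*

The first rule needs no knowledge of $s$, of the Hölder constants, or of the size of the sublevel sets. On coercive analytic objectives in $\mathcal S_\beta$, it avoids saddles of every order from every initial point. The second rule depends on $(\mathcal F,\mathcal X_0)$ only through a sequence of radii.

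Neither rule is claimed to be efficient. Both use exact function values, and a stage may create on the order of $r^{-d}$ nodes.

### B. The case of low smoothness

For $s<d$, a valley can have a flat floor that is too tortuous to search. The next lemma provides such a valley, and a way of widening its floor around any point $y$ without altering the function elsewhere.

**Lemma 3.** *Let $2\le s<D<d$. There are an arc $K\subset B(0,1/4)$, a probability measure $\nu$ on $K$, a constant $C$, and functions $\psi,\psi_{y,\varrho}:\mathbb R^d\to[-1,0]$, for $y\in K$ and $0<\varrho\le1/8$, such that:*

1. *each function is supported in $B(0,1/2)$, has $C^{k,\alpha}$ norm at most $C$, and has connected strict sublevel sets;*
2. *$\psi_{y,\varrho}=-1$ on $B(y,\varrho)$, and $\psi_{y,\varrho}=\psi$ outside $B(y,2\varrho)$;*
3. *every path $\gamma$ satisfies*

$$\nu\{y:\operatorname{dist}(y,\gamma)\le2\varrho\}\le C\left(1+\varrho^{-s}A_\psi(\gamma)\right)\varrho^D. \tag{5}$$

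We hide a smaller valley in the widened floor, at a random location, and repeat indefinitely.

**Theorem 2.** *Let $2\le s<d$. There is a distribution $\mathcal F$ on barrier-free functions in $\mathcal S_\beta\cap\mathcal H^s$ such that, for every first-order rule and every $\mathcal X_0$,*

$$\mathbb P\left(\text{(1) holds and }\inf\nolimits_tf(x_t)=\min f\right)=0.$$

The rule may be randomized and may be designed for $\mathcal F$, so meta-training cannot remove the obstruction. The proof also applies to rules that observe higher derivatives at the iterates. Theorems 1 and 2 answer our question.

**Corollary 1.** *Let $s\ge2$ and fix $\mathcal X_0$. Every distribution on barrier-free functions in $\mathcal S_\beta\cap\mathcal H^s$ admits an admissible rule with $f(x_t)\to\min f$ almost surely if and only if $s\ge d$.*

Below the threshold, we can also determine the price of a given accuracy. Fix a radial, convex, coercive function $b\in C^\infty$ with $b\ge0$, zero set $B(0,1)$, and $\beta/2$-Lipschitz gradient. Let $\mathcal C^s$ consist of the barrier-free $f\in\mathcal S_\beta$ such that $f-b$ is supported in $B(0,1)$ and has $C^{k,\alpha}$ norm at most one. With $x_0=0$, define

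$$E(\epsilon)=\inf\ \sup\nolimits_{f\in\mathcal C^s}\|\mathbf v\|^2.$$

The infimum is over deterministic first-order rules that achieve $\limsup_tf(x_t)\le\min f+\epsilon$ on all of $\mathcal C^s$.

**Theorem 3.** *If $2\le s<d$, then $E(\epsilon)=\epsilon^{1-d/s+o(1)}$ as $\epsilon\to0$.*

## IV. Examples

Two examples show that the threshold is specific to square-summability.

*Summable enhancements fail at every smoothness.* Suppose that a deterministic first-order rule has $\sum_t|v_t|<\infty$ when run on $b$. The map $x\mapsto x-\nabla b(x)$ is nonexpansive and fixes $B(0,1)$ pointwise. Hence $|x_t-y|$ converges for every $y\in B(0,1)$, and so $x_t$ converges. The run therefore misses some ball inside $B(0,1)$. Subtracting a small, radially decreasing bump supported there gives a barrier-free $C^\infty$ objective in $\mathcal S_\beta$. The run is unchanged and does not approach its minimum.

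This applies whenever $|v_t|$ is bounded by an exponentially decaying impulse response, as with the contracting models proposed in [2]. The first guarantee of Theorem 1 thus requires enhancements in $\ell_2\setminus\ell_1$.

*Asymptotic convergence succeeds in every dimension.* The weaker notion of convergence in [2] asks only that $u_t\to0$ and $\nabla f(x_t)\to0$. On a barrier-free $f\in\mathcal S_\beta$, run successive stages with $q=1$ and $\delta_n=2C_0r_n\to0$. Condition (3) holds with $\alpha=M=1$. By Lemma 1 and its proof, the root values are nonincreasing and tend to $\min f$.

Outside step 1, each iterate is within $44r_n$ of a node of the current tree. Its gradient and step are therefore $O(r_n)$, and its value is within $O(r_n^2)$ of the root value. During step 1, the values decrease to the next root value. Thus $f(x_t)\to\min f$, and (2) shows that the gradient steps vanish too. For $d\ge3$, the choice between the two notions of convergence can therefore decide whether the optimum is reachable.

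## V. Conclusion

Square-sum convergence is compatible with global optimality on all distributions of barrier-free objectives exactly when the smoothness is at least the dimension. Below this threshold, the required energy grows as a power of the inverse accuracy, with exponent $d/s-1$. Two questions remain open: whether a single rule can serve all objectives at $s=d$, and which trainable models produce useful enhancements in $\ell_2\setminus\ell_1$.

## References

[1] M. Andrychowicz et al., "Learning to learn by gradient descent by gradient descent," *NeurIPS*, 2016.

[2] A. Martin and L. Furieri, "Learning to optimize with convergence guarantees using nonlinear system theory," *IEEE Control Syst. Lett.*, 2024, arXiv:2403.09389.

[3] A. Martin, I. R. Manchester, and L. Furieri, "Learning to optimize with guarantees: a complete characterization of linearly convergent algorithms," arXiv:2508.00775.

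[4] J. D. Lee et al., "First-order methods almost always avoid saddle points," arXiv:1710.07406.

[5] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, "How to escape saddle points efficiently," *ICML*, 2017.

[6] A. Anandkumar and R. Ge, "Efficient approaches for escaping higher order saddle points in non-convex optimization," *COLT*, 2016.

[7] S. B. Gelfand and S. K. Mitter, "Recursive stochastic algorithms for global optimization in $\mathbb R^d$," *SIAM J. Control Optim.*, 1991.

[8] Y. Huang, D. Kalise, and H. Kouhkouh, "Non-convex global optimization as an optimal stabilization problem: convergence rates," arXiv:2511.11122.

[9] L. Venturi, A. S. Bandeira, and J. Bruna, "Spurious valleys in two-layer neural network optimization landscapes," arXiv:1802.06384.

[10] Q. Nguyen, "On connected sublevel sets in deep learning," *ICML*, 2019.

[11] C. Josz and X. Li, "Certifying the absence of spurious local minima at infinity," arXiv:2303.03536.

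[12] S. M. Bates, "Toward a precise smoothness hypothesis in Sard's theorem," *Proc. Amer. Math. Soc.*, 1993.

[13] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, 2004.

[14] H. Whitney, "A function not constant on a connected set of critical points," *Duke Math. J.*, 1935.

[15] A. Norton, "Functions not constant on fractal quasi-arcs of critical points," *Proc. Amer. Math. Soc.*, 1989.

[16] G. David, J. Feneuil, and S. Mayboroda, "Dahlberg's theorem in higher co-dimension," *J. Funct. Anal.*, 2019.

[17] S. K. Donaldson, "Symplectic submanifolds and almost-complex geometry," *J. Differential Geom.*, 1996.

[18] V. Agostiniani and R. Rossi, "Singular vanishing-viscosity limits of gradient flows: the finite-dimensional case," *J. Differential Equations*, 2017.

[19] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, 1983.

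## Appendix

We use two published facts.

**Fact A** ([13, Ch. 4]). There is $N=N(d,q)\ge1$ such that, for every polynomial $p$ of degree at most $2q$ and every ball $B$ of radius $t$, the set $\{p\le0\}\cap B$ has at most $N$ components. Any two points of one component are joined within it by a path of length at most $Nt$.

**Fact B** ([19, §4]). For $1<D<d$, there is a curve $\zeta:[0,1]\to\mathbb R^d$ with $|\zeta(\tau)-\zeta(\tau')|^D\asymp|\tau-\tau'|$.

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants.

### Proof of Lemma 1

Write $g=\nabla f$ and $\rho(x,y)=\inf_\gamma\int_\gamma(|g|+\delta)$. This is a continuous metric, with $\rho(x,y)\ge|f(x)-f(y)|$. A path of $\rho$-length or $\rho_a$-length less than $ch$ has Euclidean length less than $cr$.

*Accuracy of the models.* Let $a\in B(0,R)$, and let $\bar P$ be the Taylor polynomial of $f$ of degree $q$ at $a$. The polynomial $P_a-\bar P$ is $O(Mh^{q+\alpha})$ on $a+h\Xi$. Its coefficients of degree $j$ about $a$ are therefore $O(Mh^{q+\alpha-j})$, and hence $O(Mr^{q+\alpha-j})$. Adding the Taylor remainders, we obtain from (3), for a suitable $C_0$,

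$$|f-P_a|<h,\qquad|g-\nabla P_a|<\delta\qquad\text{on }B(a,50r). \tag{6}$$

In this ball, the $\rho$-length and the $\rho_a$-length of a path differ by at most a factor of two.

*Properties of the nodes.* By induction over the stage, (6) gives the following.

- (P1) Successive root values decrease by more than $h$, and the first is at most $f(\bar x)$.
- (P2) In a tree with root value $m$, every node has $|g|\le3\delta$ and $|f-m|\le3h$.
- (P3) Distinct nodes of one tree are at $\rho$-distance at least $h$.

Property (P1) holds because case (a) reaches a value below $m-h$ and gradient steps do not increase $f$. Property (P2) follows from the conditions of (b) and the failure of (a). For (P3), a path of $\rho$-length below $h$ from a new child $y$ of $a$ to $T$ would lie in $B(a,45r)$, giving $\rho_a(y,T)<2h$. Finally, (P1) and (P2) keep every node in $B(0,R)$, so (6) continues to apply.

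*Counting the nodes.* Fix a node $a$. Cover $B(a,2r)$ by boundedly many balls of radius $r/(7N)$ centered in it, and intersect each with $\{|\nabla P_a|\le4\delta\}$. By Fact A, these sets have boundedly many components in total, which we call *pieces*. By (P2) and (6), the pieces contain all nodes in $B(a,2r)$.

On a piece we have $|g|+\delta\le6\delta$, so its $\rho$-diameter is at most $6h/7$. By (P3), it contains at most one node of each tree. By (P2), the trees with a node in it have root values differing by less than $7h$. By (P1), there are at most seven such trees. Hence

$$B(a,2r)\text{ contains at most }C(d,q)\text{ nodes of the entire stage.} \tag{7}$$

So there are finitely many nodes. Each execution of step 1 is finite by (2). Cases (a) and (b) each lead to a new node, and (c) occurs at most once per node. Thus the stage stops.

*The certificate.* Let $T$ be the final tree. At each of its nodes, (a) and (b) failed at some time, and the tree could only grow afterwards. If $\rho(y,T)<22h$, then $y$ is visible from a node of $T$. For such $y$, (6) yields

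$$f(y)\ge m-3h, \tag{8}$$

$$f(y)\le m+h\ \text{ and }\ |g(y)|\le\delta\quad\Longrightarrow\quad\rho(y,T)\le4h. \tag{9}$$

Suppose that some $x$ has $f(x)\le m+h$ and $\rho(x,T)=13h$. Follow the gradient flow from $x$ to the first point $y$ with $|g(y)|\le\delta$. This takes finite time because $f$ is bounded below.

Along the way, the $\rho$-length traveled is at most twice the decrease of $f$. As long as $\rho(\cdot,T)<22h$, this decrease is at most $4h$ by (8), and so $\rho(\cdot,T)\le21h$. By continuity, these bounds hold up to $y$, and $\rho(x,y)\le8h$. Then (9) gives $\rho(x,T)\le12h$, a contradiction.

Consequently, $\rho(\cdot,T)<13h$ on the component of $\{f\le m+h\}$ containing the root, and (8) applies there. ∎

### Proof of Lemma 2

The function $w=|g|+h$ is 1-Lipschitz. While moving along a path $\gamma$, we have $|v_t|\le\frac32w(x_t)$, and $w\ge w(x_t)/2$ on the arc covered at time $t$. A full step therefore costs at most nine times the integral of $w$ over its arc. The last step costs at most nine times the value of $w^2$ at the end of $\gamma$. The values of $w^2$ at the two ends differ by at most $2\int_\gamma w$. Thus the move costs at most

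$$27\int_\gamma w+9w(e)^2,$$

where $e$ is either endpoint.

Gradient steps cost nothing. Charge to each node $a$ its probing, the moves from and to its parent, and the move of type (a) from it, if there is one. Probing costs $O(w(a)^2)$. Each of the at most three paths has $a$ as an endpoint, has length below $44r$, and satisfies $\int_\gamma|g|<88h$. Put

$$\vartheta_a=\min\{1,\delta^{-1}\max\nolimits_{B(a,50r)}|g|\}+r\le2.$$

Then $\int_\gamma w\le88r\delta\vartheta_a$ and $w(a)\le3\delta\vartheta_a$. The charge is therefore $O((r+\delta)\delta\vartheta_a)$.

By (P2), we have $\vartheta_a\le\omega(x)+r$ for every $x\in B(a,r)$. These balls lie in $B(0,R+1)$ and have bounded overlap by (7). Averaging over each ball and summing gives (4). ∎

### Proof of Theorem 1

Assume $\varepsilon\le1$. Run stages $n=1,2,\dots$ with $\delta_n=\mu_nr_n^{d-1}$ and $h_n=r_n\delta_n$, where $\mu_n$ and $r_n$ are chosen below. Assign the budgets

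$$\varepsilon_1=\varepsilon/2,\qquad\varepsilon_{n+1}=\tfrac12\min\{\varepsilon_n,h_n\}.$$

If the next iteration would make the energy of stage $n$ exceed $\varepsilon_n$, start stage $n+1$ instead. Every stage takes at least one iteration, so this defines a rule for all $f\in\mathcal S_\beta$. The rule has $\|\mathbf v\|^2\le\varepsilon$ and is therefore admissible.

Let $f$ be coercive, and let $R$ be the least radius with $\{f\le f(x_0)+4\}\subset B(0,R)$. By (2), this $R$ is valid in Lemma 1 for every stage. The bound (4) is at most

$$C_1\mu_n(1+\mu_n)I_n, \tag{10}$$

where $I_n\le2\operatorname{vol}B(0,R+1)$ denotes the integral in (4). We choose the parameters so that $h_n\to0$ and, for all large $n$, (3) holds and (10) is at most $\varepsilon_n$.

*Part 1.* Take $q=d$, $\mu_n=\varepsilon_n/n$ and $r_n=\mu_n^n$. The derivative $\nabla^df$ is locally $\alpha$-Hölder for some $\alpha>0$. Condition (3) becomes $C_0M\mu_n^{n\alpha}<\mu_n$, and (10) is $O(\varepsilon_n/n)$. Both requirements hold for large $n$.

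*Part 2.* Take $q=d-1$, $\alpha=1$ and $\mu_n=n$. Condition (3) becomes $C_0M<n$. We claim that $I_n\to0$ as $r_n\to0$, with $n$, $f$ and $x_0$ fixed.

At a noncritical point, $\omega$ is eventually zero. Next, a locally Lipschitz map has zero derivative almost everywhere on its zero set. Apply this successively to $\nabla f,\dots,\nabla^{d-1}f$. At almost every critical point $x$, all these derivatives vanish and $\nabla^{d-1}f(y)=o(|y-x|)$. Taylor's formula gives $\nabla f(y)=o(|y-x|^{d-1})$, so $\omega(x)\to0$. Dominated convergence proves the claim.

We can therefore choose a deterministic $r_n$ such that $\delta_n\le1/n$ and (10) exceeds $\varepsilon_n$ with probability at most $2^{-n}$. By the Borel–Cantelli lemma, both requirements hold almost surely for all large $n$.

*Conclusion in both cases.* An early stage cannot run forever on a coercive objective, even if (3) fails. Indeed, each execution of step 1 is finite, so an endless stage would create infinitely many nodes. Each probing is a closed loop containing a step of length at least $ch_n$, with $c=c(\Xi)>0$. Summing (2) around the loop gives $\sum|g(x_t)|^2\le\sum|v_t|^2$, and hence $\sum|u_t|^2\le4\sum|v_t|^2$. Each probing thus costs at least $c^2h_n^2/4$, and the budget is eventually exhausted.

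Hence every stage is reached. For large $n$, stage $n$ stops within budget at a root of value $m_n$. Let $U_n$ be the component of $\{f\le m_n+h_n\}$ containing this root. Since $\sum_{j>n}\varepsilon_j\le h_n$, inequality (2) keeps all later segments $[x_t,x_{t+1}]$ in the closed set $U_n$.

For a limit point $\hat x$, the component of $\{f\le f_\infty\}$ containing $\hat x$ therefore lies in $U_n$. Lemma 1 gives $f\ge m_n-3h_n$ on it, and $m_n-3h_n\to f_\infty$. ∎

### Proof of Lemma 3

*A subharmonic function.* Take $\zeta$ from Fact B, rescaled so that $K=\zeta([0,1])\subset B(0,1/4)$. Let $\nu$ be the image of Lebesgue measure. Then $\nu(B(y,t))\asymp t^D$ for $y\in K$ and $0<t\le2$. Put $d_K=\operatorname{dist}(\cdot,K)$, $\kappa=d+1$, and

$$F(x)=\int|x-y|^{-\kappa-D}\,d\nu(y),\qquad x\in B(0,1)\setminus K.$$

Summation over dyadic annuli, together with $\Delta|x|^{-p}=p(p+2-d)|x|^{-p-2}$, gives

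$$F\asymp d_K^{-\kappa},\qquad|\nabla^lF|\lesssim d_K^{-\kappa-l}\ \ (l\le d),\qquad\Delta F\gtrsim d_K^{-\kappa-2}. \tag{11}$$

*Removing cheap routes beside $K$.* Take a Whitney cover of $\{0<d_K\le1/4\}$ by balls $B_j=B(p_j,r_j)$ centered in that set, with $r_j=d_K(p_j)/10$. The cover can be chosen to split into finitely many families, within each of which the balls $4B_j$ are disjoint. Let $\chi$ be a smooth cutoff that equals one on $B(0,3)$ and is supported in $B(0,4)$.

Treat the families in order. For each ball of family $i$, add to $F$ the function

$$r_j^{-\kappa}\chi(\xi)\,e_j^\top\xi,\qquad\xi=(x-p_j)/r_j,\qquad|e_j|\le\theta_i.$$

On $\partial(2B_j)$, this adds $e_j$ to $r_j^{\kappa+1}\nabla F$. By (11), the latter is uniformly Lipschitz as a function of $\xi$. The $t$-neighborhood of its image on the sphere thus has volume $O(t)$ for $t\le1$. We can therefore choose $-e_j\in B(0,\theta_i)$ at distance at least $c\theta_i^d$ from this image, with $c>0$ independent of $j$.

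Take $\theta_1$ small, and each $\theta_{i+1}$ a sufficiently small multiple of $\theta_i^d$. Then (11) persists throughout, and later families reduce each lower bound by at most half. Since there are finitely many families, the final $F$ satisfies

$$|\nabla F|\gtrsim r_j^{-\kappa-1}\quad\text{on }\partial(2B_j),\text{ uniformly in }j. \tag{12}$$

By the Hessian bound in (11), this extends to a shell of thickness $\asymp r_j$ around the sphere.

*The functions.* For $t>1$, let $\Phi(t)=\big((2-t)_+/(t-1)\big)^\kappa$. This function is $C^d$. On $(1,2)$, it satisfies

$$\Phi''\ge\frac{(\kappa-1)|\Phi'|}{(t-1)(2-t)}\ge4d\,|\Phi'|,$$

so $\Phi(|x|)$ is subharmonic for $|x|>1$. Off $K'=K\cup B(y,\varrho)$, define

$$F_{y,\varrho}(x)=F(x)+\varrho^{-\kappa}\Phi(|x-y|/\varrho).$$

This function is strictly subharmonic. It satisfies the first two estimates of (11) with $K'$ in place of $K$, uniformly in $y$ and $\varrho$. To see this, put $d_B=|x-y|-\varrho$. The derivatives of order $l$ of the added term are $O(d_B^{-\kappa-l})$. The term itself is at least $(2d_B)^{-\kappa}$ when $d_B\le\varrho/2$, and otherwise $d_K\le3d_B$.

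Choose $t_0>0$ below the minimum of $F^{-s/\kappa}$ on $\{x\in B(0,1):d_K(x)\ge1/4\}$. Let $\Theta$ be smooth, with $\Theta(0)=-1$, $\Theta'>0$ on $[0,t_0)$, and $\Theta=0$ on $[t_0,\infty)$. Set

$$\psi=\Theta(F^{-s/\kappa}),\qquad\psi_{y,\varrho}=\Theta(F_{y,\varrho}^{-s/\kappa}).$$

Extend these by $-1$ on $K$ and $K'$, respectively, and by zero outside $B(0,1)$. Property 2 and the support condition follow.

The chain rule gives $|\nabla^l(\psi+1)|\lesssim d_K^{s-l}$ off $K$ for $0\le l\le k+1$, since $k+1\le d$. Hence $\psi\in C^k$, and its derivatives vanish on $K$. The Hölder bound for $\nabla^k\psi$ at two points $x,x'$ follows from the case $l=k$ if $|x-x'|\ge d_K(x)/2$, and from the case $l=k+1$ otherwise.

For $-1<c\le0$, every component of $\{\psi<c\}$ is bounded and open, so it contains a local minimizer of $\psi$. Off $K$, this would be a local maximizer of $F$, which $\Delta F>0$ excludes. Every component thus meets the connected set $K$, and there is only one component. Both arguments apply to $\psi_{y,\varrho}$ with $K'$ in place of $K$. This proves property 1.

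*The cost of travel.* We claim that every path $\gamma$ from $\zeta(\tau)$ to $\zeta(\tau')$ satisfies

$$|\tau-\tau'|\lesssim A_\psi(\gamma)^{D/s}. \tag{13}$$

We may assume $A_\psi(\gamma)<1/2$. Then $\psi<-1/2$ on $\gamma$, so along it $d_K<1/4$ and $\Theta'(F^{-s/\kappa})\gtrsim1$.

Let $L$ be the length of $\gamma$, and fix $\sigma>0$. Cut $\gamma$ into consecutive arcs as follows. If the current point $x$ has $d_K(x)\le\sigma$, advance by arclength $\sigma$, or to the end. Otherwise, choose $B_j\ni x$ and advance to $\partial(3B_j)$, which is reached because $\gamma$ ends on $K$. All arcs but the last have length $\gtrsim\sigma$, so there are finitely many.

Assign to each cut point the parameter of a nearest point of $K$. There are at most $L/\sigma+1$ arcs of the first kind, and each changes the parameter by $O(\sigma^D)$. An arc $\gamma'$ of the second kind changes it by $O(r_j^D)$. Such an arc crosses the shell in (12), so $A_\psi(\gamma')\gtrsim r_j^s$. Since $D>s$, we obtain

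$$|\tau-\tau'|\lesssim(L/\sigma+1)\sigma^D+\sum\nolimits_{\gamma'}A_\psi(\gamma')^{D/s}\le(L/\sigma+1)\sigma^D+A_\psi(\gamma)^{D/s}.$$

Letting $\sigma\to0$ proves (13).

Now split an arbitrary path into at most $1+\varrho^{-s}A_\psi(\gamma)$ subpaths, each with $A_\psi\le\varrho^s$. Two points of $K$ within $2\varrho$ of the same subpath are joined by a path with $A_\psi\lesssim\varrho^s$, because $|\nabla\psi|\lesssim d_K^{s-1}$. By (13), their parameters differ by $O(\varrho^D)$. Summing over the subpaths gives (5). ∎

### Proof of Theorem 2

*The distribution.* Fix $D\in(s,d)$ and a small $\lambda>0$. Let $y_0,y_1,\dots$ be independent with law $\nu$. Starting from $R_0=1$ and $c_0=0$, define

$$\lambda_n=\lambda2^{-n}R_n^s,\qquad R_{n+1}=\varrho_nR_n,\qquad c_{n+1}=c_n+R_ny_n.$$

Here $\varrho_n\le1/8$ is deterministic and satisfies $\varrho_n^{D-s}\le\lambda_n/(n+1)$. Let $\mathcal F$ be the law of

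$$f(x)=b(x)+\sum_{n\ge0}\lambda_n\,\psi_{y_n,\varrho_n}\!\left(\frac{x-c_n}{R_n}\right). \tag{14}$$

Term $n$ has $C^{k,\alpha}$ norm $O(\lambda2^{-n})$. Since $s\ge2$, we have $f\in\mathcal S_\beta\cap\mathcal H^s$ for small $\lambda$.

The balls $B(c_n,R_n)$ are nested. Term $n$ equals $-\lambda_n$ on $B(c_{n+1},R_{n+1})$, which contains the supports of all later terms. Put $\Lambda_n=\sum_{j<n}\lambda_j$. For $-\Lambda_{n+1}<c\le-\Lambda_n$, the set $\{f<c\}$ is a rescaled strict sublevel set of $\psi_{y_n,\varrho_n}$. For $c>0$, it is an open ball. All these sets are connected.

Hence each $\{f\le c\}=\bigcap_{c'>c}\overline{\{f<c'\}}$ is connected, being a nested intersection of compact connected sets. So $f$ is barrier-free. Moreover, $f\ge-\Lambda_n>\min f$ outside $B(c_n,R_n)$. A run with $\inf_tf(x_t)=\min f$ must therefore visit every ball $H_n=B(c_{n+1},2R_{n+1})$.

*The probability of a visit.* Put

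$$S_t=\sum_{j<t}|u_j|\left(|\nabla f(x_j)|+|u_j|\right).$$

This bounds $A_f$ of the polygon through $x_0,\dots,x_t$, and (1) implies $S_\infty<\infty$. Fix $Q$ and $n$, and condition on $x_0$, the seed, and $y_0,\dots,y_{n-1}$.

Let $f^{(n)}$ be obtained from (14) by deleting the terms after $n$ and replacing $\psi_{y_n,\varrho_n}$ by $\psi$. Run the rule on $f^{(n)}$. Let $\gamma$ be the polygon through those of its iterates for which its own $S_t$ is at most $Q$, expressed in the coordinate $(x-c_n)/R_n$. This polygon does not depend on $y_n$. The other summands of $f^{(n)}$ are constant on $B(c_n,R_n)$, so $A_\psi(\gamma)\le Q/\lambda_n$.

Since $f=f^{(n)}$ outside the closed ball $H_n$, the two runs and their sums $S_t$ agree up to and including the first visit to $H_n$. If the run on $f$ visits $H_n$ and has $S_\infty\le Q$, then a vertex of $\gamma$ lies within $2\varrho_n$ of $y_n$. Applying (5) to the finite initial parts of $\gamma$ and taking the increasing limit, we get

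$$\mathbb P(S_\infty\le Q,\ H_n\text{ is visited})\le C\left(\varrho_n^D+\frac{Q}{n+1}\right).$$

The right-hand side tends to zero as $n\to\infty$. A union over $Q\in\mathbb N$ completes the proof. ∎

### Proof of Theorem 3

*Upper bound.* With $q=k$, the constants $R$ and $M$ of Lemma 1 can be chosen uniformly on $\mathcal C^s$. Run one stage with $\delta=(C_0M+1)r^{s-1}$, where $r$ is determined by $3h=\epsilon$, and then run gradient descent. For small $\epsilon$, Lemma 1 and the connectedness of the sublevel sets give $m\le\min f+\epsilon$. Since $\delta\lesssim r$, Lemma 2 gives

$$E(\epsilon)\lesssim r^{s-d}\asymp\epsilon^{1-d/s}.$$

*Lower bound.* Fix $D\in(s,d)$ and a small $\lambda>0$, and define $\varrho$ by $\lambda\varrho^s=2\epsilon$. As in the preceding proof, for small $\epsilon$ the functions

$$f_y(x)=b(x)+\lambda\psi_{y,\varrho}(x)+\lambda\varrho^s\psi((x-y)/\varrho),\qquad y\in K,$$

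belong to $\mathcal C^s$. Accuracy $\epsilon$ on $f_y$ requires a visit to $B(y,\varrho)$.

Suppose that a rule achieves this accuracy with energy at most $E$. By (2), each of its runs has $S_\infty\le Q$, where $Q\lesssim1+E$. Every $f_y$ agrees with $b+\lambda\psi$ outside $B(y,2\varrho)$. Hence the single run on $b+\lambda\psi$, restricted to $S_t\le Q$, comes within $2\varrho$ of every point of $K$. By (5),

$$1\le C\left(1+Q\lambda^{-1}\varrho^{-s}\right)\varrho^D.$$

For small $\epsilon$, this gives $E\gtrsim\varrho^{s-D}\asymp\epsilon^{1-D/s}$. Letting $D\uparrow d$ proves the theorem. ∎
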